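# A short proof that classification is impossible when useful features are rare and weak

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rare/weak model of two-class classification, Jin identified a region of parameters in which the error rate of every trained classifier tends to 1/2. We give a short, self-contained proof of this theorem. One calculus inequality bounds the Hellinger distance between the two classes by a Gaussian moment of order $q\in[1,2]$, and the phase boundary comes from choosing $q$. The argument uses no truncation and no normal tail estimates, and it treats fixed, slowly growing, and polynomially growing sample sizes at once. It also gives an explicit finite-sample bound.

fractional moment | Hellinger distance | phase diagram | rare/weak model | region of impossibility

A classifier built from thousands of measurements on a few subjects must first find the measurements that matter. When these are few and individually faint, the search can fail however it is conducted. Jin (1) made this precise in the rare/weak model of Donoho and Jin (2, 3). He exhibited a curve in the plane of rarity and strength below which no trained classifier improves asymptotically on a coin toss. Ingster, Pouet, and Tsybakov (4) independently found the corresponding boundary in a closely related model.

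The proof in ref. 1 cuts the sample space at suitable thresholds and estimates the pieces with normal tail bounds. It does so once for fixed sample size and again for polynomially growing sample size, and it reaches the intermediate regime through a monotonicity lemma. Later work has widened the model (5, 6), but the proofs of the full boundary that we know of still rest on truncation or tail estimates.

In this article, we replace those calculations with a single inequality, Eq. **4** below. Its proof needs only the Cauchy–Schwarz inequality, the integration of a power function, and the normal moment generating function.

## Classification in the Rare/Weak Model

Let $\mu\in R^p$ have independent coordinates, each equal to $\mu_0$ with probability $\epsilon\in(0,1)$ and to $0$ otherwise. Fix training labels $Y_1,\dots,Y_n\in\{-1,1\}$. (They are balanced in ref. 1, but we do not need this.) A test label $Y$ equals $\pm1$ with equal probabilities, independently of $\mu$. Given $\mu$ and $Y$, the training vectors and the test vector are independent, with

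$$X_i\sim N(Y_i\mu,I_p),\quad 1\le i\le n,\qquad X\sim N(Y\mu,I_p).$$

The strength of a useful feature is measured by $\tau=\sqrt n\,\mu_0$.

A *trained classifier* is any rule $\hat Y\in\{-1,1\}$ computed from the training data and $X$. It may be randomized, and it may use the values of $(\epsilon,\tau,n,p)$. Its error rate is $\mathrm{Err}=P(\hat Y\ne Y)$. As in ref. 1, the probability averages over $\mu$, the training data, and the test pair.

**Calibrating Rarity, Strength, and Sample Size.** In the asymptotic model $ARW(\beta,r,n_p)$, we fix $(\beta,r)\in(0,1)^2$ and let $p\to\infty$ with

$$\epsilon=p^{-\beta},\qquad \tau=\sqrt{2r\log p},\qquad n=n_p.$$

The three growth regimes of ref. 1 are listed in Table 1. We use only one property of them: in each, there are constants $\theta\in[0,1)$ and $\kappa\ge1$ such that

$$n_p=p^{\theta+o(1)},\qquad 1+1/n_p\to\kappa. \qquad [1]$$

**Table 1. Growth regimes and their constants**

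| Regime | Sample size | $\theta$ | $\kappa$ | Boundary $\rho^\star(\beta)$ |
|---|---|---|---|---|
| No growth (N) | $n_p=n_0$ | $0$ | $1+1/n_0$ | $\frac{n_0}{n_0+1}\rho(\beta)$ |
| Slow growth (S) | $n_p\to\infty$, $n_p=p^{o(1)}$ | $0$ | $1$ | $\rho(\beta)$ |
| Regular growth (R) | $n_p=p^\theta$, $0<\theta<1$ | $\theta$ | $1$ | $(1-\theta)\rho\big(\frac{\beta}{1-\theta}\big)$ |

**The Region of Impossibility.** The function $\rho$ in Table 1 is the boundary for sparse signal detection (7, 8):

$$\rho(b)=\begin{cases}0, & 0<b\le 1/2,\\ b-1/2, & 1/2<b<3/4,\\ (1-\sqrt{1-b})^2, & 3/4\le b<1.\end{cases}$$

All three classification boundaries are instances of one formula:

$$\rho^\star(\beta)=\frac{1-\theta}{\kappa}\,\rho\Big(\frac{\beta}{1-\theta}\Big),\qquad 0<\beta<1-\theta. \qquad [2]$$

**Theorem 1** (Jin, ref. 1). *Fix one of the regimes (N), (S), (R), and fix $(\beta,r)$ with $0<\beta<1-\theta$ and $0<r<\rho^\star(\beta)$. In $ARW(\beta,r,n_p)$, every sequence of trained classifiers satisfies $\mathrm{Err}\to1/2$ as $p\to\infty$.*

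**Proof of Theorem 1:** Collect all the measurements of feature $j$ in the vector

$$W_j=(X_1(j),\dots,X_n(j),X(j))\in R^{n+1}.$$

Given $Y=\pm1$, the vectors $W_1,\dots,W_p$ are iid with law $(1-\epsilon)N(0,I_{n+1})+\epsilon N(v_\pm,I_{n+1})$, where

$$v_\pm=\mu_0\,(Y_1,\dots,Y_n,\pm1),\qquad \sigma^2:=|v_\pm|^2=(1+1/n)\tau^2.$$

The density of this law with respect to $N(0,I_{n+1})$ is

$$f_\pm=1-\epsilon+\epsilon L_\pm,\qquad L_\pm(w)=e^{v_\pm\cdot w-\sigma^2/2}. \qquad [3]$$

Let $E_0$ denote expectation when the $W_j$ are independent standard normal vectors. Write $h^2=E_0(\sqrt{f_+}-\sqrt{f_-})^2$ for the squared Hellinger distance contributed by one feature. The first lemma is the usual testing bound of Le Cam (9).

**Lemma 1.** *Every trained classifier satisfies $(1-2\,\mathrm{Err})^2\le p\,h^2$.*

*Proof:* Let $F_\pm=\prod_{j=1}^pf_\pm(W_j)$, and let $T\in[-1,1]$ be the conditional mean of $\hat Y$ given $W_1,\dots,W_p$. Then

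$$1-2\,\mathrm{Err}=E[Y\hat Y]=\tfrac12E_0[T(F_+-F_-)].$$

Put $A=E_0\sqrt{f_+f_-}=1-h^2/2\in[0,1]$. By independence, $E_0\sqrt{F_+F_-}=A^p$. The Cauchy–Schwarz inequality now gives

$$(1-2\,\mathrm{Err})^2\le\tfrac14E_0\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\,E_0\big(\sqrt{F_+}+\sqrt{F_-}\big)^2=1-A^{2p}\le2p(1-A)=p\,h^2.\quad\square$$

The second lemma is the main step. It is proved at the end of the article.

**Lemma 2.** *For every $q\in[1,2]$,*

$$h^2\le\frac{\epsilon^q\mu_0^2}{1-\epsilon}\,e^{q(q-1)\sigma^2/2}.$$

Together, the lemmas show that for all $(\epsilon,\tau,n,p)$, all trained classifiers, and all $q\in[1,2]$,

$$(1-2\,\mathrm{Err})^2\le\frac{p\,\tau^2\epsilon^q}{n(1-\epsilon)}\exp\Big\{q(q-1)\Big(1+\frac1n\Big)\frac{\tau^2}{2}\Big\}. \qquad [4]$$

In the asymptotic model, Eq. **1** shows that the right-hand side equals

$$p^{\,1-\theta-q\beta+q(q-1)\kappa r+o(1)}. \qquad [5]$$

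It remains to choose $q$. Let $b=\beta/(1-\theta)$. Since $\rho^\star(\beta)>0$, we have $1/2<b<1$. Take $q=2$ if $b<3/4$. Otherwise take $q=1/s$, where $s=1-\sqrt{1-b}\in[1/2,1)$. In both cases $1<q\le2$ and

$$qb-1=q(q-1)\rho(b).$$

In the first case, both sides equal $2b-1$. In the second, $b=2s-s^2$ and $\rho(b)=s^2$, so both sides equal $1-s$.

Multiplying by $1-\theta$ and using Eq. **2** gives $q\beta-(1-\theta)=q(q-1)\kappa\rho^\star(\beta)$. Inserting this into Eq. **5**,

$$(1-2\,\mathrm{Err})^2\le p^{-q(q-1)\kappa\,[\rho^\star(\beta)-r]+o(1)}\to0.\quad\square$$

**Extensions.** The following consequences are not needed for *Theorem 1*.

*Irregular growth.* For fixed $(\epsilon,\tau,p)$, the right-hand side of Eq. **4** decreases with $n$. The conclusion of *Theorem 1* therefore holds for every sequence of sample sizes that is eventually at least $n_p$. This takes the place of the monotonicity lemma in ref. 1.

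*Very rare features.* If $\beta>1-\theta$, then $q=1$ makes the exponent in Eq. **5** negative for every $r$. Classification is then impossible at all these strengths, as observed in ref. 4.

*Error given the training data.* Let $R$ be the conditional probability that $\hat Y\ne Y$ given the training data. Reversing the prediction whenever $R>1/2$ produces another trained classifier, whose error rate is $1/2-E|R-1/2|$. Hence $E|R-1/2|\to0$ under the hypotheses of *Theorem 1*.

*Unequal strengths.* Suppose that the useful coordinates of $\sqrt n\,\mu$ are drawn independently from any distribution on $[-\tau,\tau]$. The densities $f_\pm$ are then averages of those in Eq. **3**. The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is convex, and the bound in *Lemma 2* holds for either sign of $\mu_0$ and increases with $\mu_0^2$. By Jensen's inequality, Eq. **4** and *Theorem 1* remain true. In regime (R), this recovers the identity-covariance case of theorem 1.1 in ref. 5.

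**Numerical Examples.** Eq. **4** contains no unspecified constant. Take $p=10^5$, $\tau=1.2$, and $q=2$. For $(n,\beta)=(2,0.75)$, $(10,0.75)$, and $(100,0.55)$, it shows that every trained classifier has error rate at least $0.42$, $0.47$, and $0.43$, respectively. For the ideal threshold classifier in these settings, table 2 of ref. 1 reports simulated error rates of $0.456$, $0.477$, and $0.485$.

**Relation to Earlier Proofs.** The theorem, and the plan of proving it through the Hellinger distance of a single feature, are due to Jin (1). Ingster, Pouet, and Tsybakov (4) prove minimax lower bounds when one class is pure noise. They use normal tail estimates and give a separate argument for polynomial sample size. Fan, Jin, and Yao (5) extend regime (R) to correlated features. Moryoussef and Kipnis (6) treat many classes by a truncated second-moment argument. Like them, we work with the joint law of the training and test data.

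For the problem of detecting a sparse mixture against pure noise, Cai and Wu (10) determine the exponent of the Hellinger distance, and Kotekal (11) recasts their analysis in terms of large deviations. These analyses turn on the fact that the Hellinger integrand is quadratic in small values of $\epsilon L$ and linear in large ones, where $L$ is the likelihood ratio. Covering two such behaviors with one intermediate power is a classical device. It appears, for example, in Gallager's coding bound (12) and in the moment inequality of von Bahr and Esseen (13).

Our contribution is to apply this device to the *difference* of the two class densities, through Eq. **6** below. We have not found this step in the earlier work. It removes the need for thresholds, and it preserves the factor $\mu_0^2=\tau^2/n$. That factor shifts the boundary in regime (R), and it would be lost if each of $f_+$ and $f_-$ were compared with pure noise. Keeping it is what allows one calculation to serve all three regimes.

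**Proof of Lemma 2:** Since $0\le2-q\le1$, every $t>0$ satisfies $t^{2-q}\le1+t$. Hence $1-\epsilon+t\ge(1-\epsilon)\,t^{2-q}$, and so

$$\frac{d}{dt}\sqrt{1-\epsilon+t}=\frac{1}{2\sqrt{1-\epsilon+t}}\le\frac{t^{q/2-1}}{2\sqrt{1-\epsilon}}.$$

Integrating between $\epsilon L_-$ and $\epsilon L_+$ and squaring gives the pointwise bound

$$\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\frac{\epsilon^q}{q^2(1-\epsilon)}\big(L_+^{q/2}-L_-^{q/2}\big)^2. \qquad [6]$$

The expectation of the right-hand side can be computed exactly. We have $E_0e^{u\cdot W_1}=e^{|u|^2/2}$ for every $u\in R^{n+1}$, while $|v_\pm|^2=\sigma^2$ and $|(v_++v_-)/2|^2=\sigma^2-\mu_0^2$. Therefore

$$E_0L_\pm^q=e^{q(q-1)\sigma^2/2},\qquad E_0(L_+L_-)^{q/2}=e^{q(q-1)\sigma^2/2}\,e^{-q^2\mu_0^2/2}.$$

Expanding the square and using $1-e^{-x}\le x$,

$$E_0\big(L_+^{q/2}-L_-^{q/2}\big)^2=2e^{q(q-1)\sigma^2/2}\big(1-e^{-q^2\mu_0^2/2}\big)\le q^2\mu_0^2\,e^{q(q-1)\sigma^2/2}.$$

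Taking expectations in Eq. **6** proves the lemma. $\square$

---

1. Jin J (2009) Impossibility of successful classification when useful features are rare and weak. *Proc Natl Acad Sci USA* 106:8859–8864.
2. Donoho D, Jin J (2008) Higher Criticism thresholding: Optimal feature selection when useful features are rare and weak. *Proc Natl Acad Sci USA* 105:14790–14795.
3. Donoho D, Jin J (2008) Feature selection by Higher Criticism thresholding: Optimal phase diagram. arXiv:0812.2263.
4. Ingster YI, Pouet C, Tsybakov AB (2009) Sparse classification boundaries. arXiv:0903.4807.
5. Fan Y, Jin J, Yao Z (2013) Optimal classification in sparse Gaussian graphic model. *Ann Stat* 41:2537–2571.
6. Moryoussef G, Kipnis A (2026) Multiclass classification with rare useful features: Fundamental limits and the optimality of diversity pursuit Higher Criticism thresholding. arXiv:2611.02255.
7. Ingster YI (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math Methods Stat* 6:47–69.
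8. Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann Stat* 32:962–994.
9. Le Cam L, Yang G (2000) *Asymptotics in Statistics* (Springer, New York).
10. Cai TT, Wu Y (2012) Optimal detection for sparse mixtures. arXiv:1211.2265.
11. Kotekal S (2022) Statistical limits of sparse mixture detection. *Electron J Stat* 16:4982–5018.
12. Gallager RG (1965) A simple derivation of the coding theorem and some applications. *IEEE Trans Inf Theory* 11:3–18.
13. von Bahr B, Esseen C-G (1965) Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann Math Stat* 36:299–303.
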